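# The improved Gaussian correlation inequality for infinitely divisible gamma distributions on series-parallel graphs with at least one degree of freedom, and some gamma densities which are not MTP₂

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royen improved the Gaussian correlation inequality for rectangles under the assumption of an MTP₂ distribution function. He verified this assumption for three families of multivariate gamma distributions and raised the conjecture that all infinitely divisible $\Gamma_n(\alpha,\Sigma)$-distributions are MTP₂. We prove that the density is MTP₂, and hence that the improved inequality holds, for every real $\alpha\ge\frac12$ whenever $\Sigma$ is a principal submatrix of the inverse of a symmetric M-matrix whose graph has no $K_4$ minor. For these $\alpha$ this covers all infinitely divisible distributions with $n\le4$ or with two real factors. We also show that the conjecture is false for densities for every $\alpha\in(0,1)\setminus\{\frac12\}$, so that neither hypothesis can simply be omitted. Furthermore, Royen's question on the distribution functions of two-block matrices is answered affirmatively for all $\alpha>0$.

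## 1. Introduction

Let $(X_1,\dots,X_n)$ have the $\Gamma_n(\alpha,\Sigma)$-distribution, defined by the Laplace transform (Lt) $|I_n+\Sigma T|^{-\alpha}$, where $\Sigma$ is positive definite and $T=\mathrm{Diag}(t_1,\dots,t_n)$. Its degree of freedom is $\nu=2\alpha$. We write $f$ for the density, $F$ for the cumulative distribution function (cdf), and $F_I$, $F_{\bar I}$ for the marginal cdfs belonging to an index set $I$ and its complement. For $\nu=1$, the inequality

$$F(x)\ge F_I(x)F_{\bar I}(x)\tag{1.1}$$

is the Gaussian correlation inequality [13]. Theorem 1 of Royen [14] improves it to

$$\frac{F(x)}{F_I(x)F_{\bar I}(x)}\ \ge\ \frac{F(b)}{F_I(b)F_{\bar I}(b)},\qquad 0<x_i\le b_i,\tag{1.2}$$

provided that $F$ is multivariate totally positive of order 2 (MTP₂), that is, $F(x\wedge y)F(x\vee y)\ge F(x)F(y)$. The difficulty lies in verifying this hypothesis. An MTP₂ density is sufficient for it.

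The distribution is infinitely divisible iff, after sign changes which do not affect it, $Q=\Sigma^{-1}=(q_{ij})$ is an M-matrix [3]. Here this always means a symmetric positive definite matrix with $q_{ij}\le0$ for $i\ne j$. Its *graph* has the edges $ij$ with $q_{ij}<0$. Infinite divisibility on $[0,\infty)^n$ implies positive association [12], and therefore (1.1). Association is weaker than MTP₂, even for chi-square vectors [5]. In [14] it is tentatively conjectured that all infinitely divisible $\Gamma_n(\alpha,\Sigma)$-distributions are MTP₂.

This is known for $\alpha=\frac12$ (Karlin and Rinott [9]) and for $\alpha=1$ (Sra [15], by means of Ginibre's inequality [6]). For general $\alpha$, [14] treats matrices $Q$ whose graph is a tree, one-factorial matrices, and two-block matrices $R_\vartheta$ with $|\vartheta|\le1$. The last two families are marginals of distributions on trees. For graphs with cycles, even a consequence of MTP₂ for the moments is listed as open in [15, Section 4(b)].

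In section 4 we prove that $f$ and $F$ are MTP₂ for all $\alpha\ge\frac12$ if the graph of the M-matrix is *series-parallel*, i.e. has no $K_4$ minor. The same holds for all marginals of such distributions (theorem 1). This gives (1.2) for cycles, ladders and pentadiagonal M-matrices, and for all infinitely divisible distributions with $n\le4$ or two real factors. Theorem 2 shows that the cdf is MTP₂ for all $\alpha>0$ for the admissible values $|\vartheta|>1$, which were left open in [14].

In section 5 the conjecture is disproved for densities: on a 4-cycle if $\alpha<\frac12$, and on a subdivision of $K_4$ if $\frac12<\alpha<1$ (theorem 3). We do not decide whether the *cdf* is MTP₂ for every M-matrix. In that generality we obtain only a weaker form of (1.2) (theorem 4).

The main step is the second Griffiths inequality for $\nu$-component spins on series-parallel graphs, with real $\nu>1$. It is classical on all graphs for $\nu=1,2$; see [1] for a discussion of other values. Our proof rests on a statement about the zeros of Gegenbauer convolutions, which is proved in the appendix.

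We use the following standard facts (see [8]). Products, marginals and pointwise limits of MTP₂ functions are MTP₂. A positive function is MTP₂ iff it is TP₂ in each pair of variables; for smooth functions this means $\partial_i\partial_j\log f\ge0$ for $i\neq j$. Log-concave sequences without internal zeros are closed under convolution and yield TP₂ kernels $(j,m)\mapsto a_{j-m}$. The formulas for Bessel functions and Gegenbauer polynomials can be found in chapters 10 and 18 of the NIST Handbook of Mathematical Functions.

## 2. Some formulas for the densities

Let $Q$ be an M-matrix, $B=\mathrm{Diag}(q_{ii})-Q$ and $S=\mathrm{Diag}(s_i)$ with $s_i=(q_{ii}+t_i)^{-1}$. The Lt equals $|Q|^\alpha|S|^\alpha$ times the convergent series

$$|I_n-BS|^{-\alpha}=\exp\Big(\alpha\sum_{m\ge1}\frac{\operatorname{tr}(BS)^m}{m}\Big)=\sum_{k\in\mathbb N_0^n}\beta_ks^k .$$

Termwise inversion gives

$$f(x)=|Q|^\alpha\prod_{i=1}^n\frac{x_i^{\alpha-1}e^{-q_{ii}x_i}}{\Gamma(\alpha)}\cdot Z,\qquad Z=\sum_k\beta_k\prod_{i=1}^n\frac{x_i^{k_i}}{(\alpha)_{k_i}}.\tag{2.1}$$

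Each $\beta_k$ is a polynomial in $\alpha$ and the $|q_{ij}|$ with non-negative coefficients, and the index $i$ occurs $2k_i$ times in each of its monomials. Hence $Z$ is an entire power series in the edge variables

$$J_{ij}=2|q_{ij}|\sqrt{x_ix_j},$$

whose coefficients are non-negative and rational in $\alpha$. For integer $\nu$, the $X_i$ are halved squared lengths of Gaussian vectors in $\mathbb R^\nu$. Polar coordinates then show that

$$Z=E\exp\Big(\sum_{i<j}J_{ij}\,\sigma_i\cdot\sigma_j\Big),\tag{2.2}$$

with independent, uniformly distributed unit vectors $\sigma_i\in\mathbb R^\nu$.

Now let $\nu>1$ be real and put $p=(\nu-1)/2$. Let $\mu=\mu_\alpha$ be the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^{p-1}$. Let $P_l$ be its orthogonal polynomials with $P_l(1)=1$, and put $d_l^{-1}=\int P_l^2\,d\mu$. Then

$$tP_l=a_lP_{l+1}+c_lP_{l-1},\qquad c_0=0,\quad c_l=\frac{l}{2l+\nu-2}\in(0,1)\ \ (l\ge1),\quad a_l=1-c_l.\tag{2.3}$$

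With $\kappa_l=l(l+\nu-2)$, $e_l=(2p)_l/l!$ and $e_{-1}=0$ we have

$$P_l'(1)=\frac{\kappa_l}{2p},\qquad d_la_l=d_{l+1}c_{l+1}=e_l,\qquad d_l=e_l+e_{l-1}.\tag{2.4}$$

For entire functions define

$$\hat w(l)=\int wP_l\,d\mu,\qquad v*w=\sum_l d_l\,\hat v(l)\hat w(l)P_l .$$

The coefficients $\hat w(l)$ decrease faster than any geometric sequence, uniformly on locally bounded families. The $P_l$ grow at most geometrically on compact sets. Thus the convolution $*$ is continuous for locally uniform convergence. The coefficients of $e^{Jt}$ are

$$\lambda_l(J)=\frac{(J/2)^l}{(\alpha)_l}\,{}_0F_1(\alpha+l;J^2/4)=\Gamma(\alpha)(2/J)^{\alpha-1}I_{\alpha+l-1}(J).\tag{2.5}$$

For integer $\nu\ge2$ the measure $\mu$ is the law of $\sigma\cdot\sigma'$, and the Funk–Hecke formula reads

$$(v*w)(\sigma'\cdot\sigma'')=E_\sigma\,v(\sigma'\cdot\sigma)\,w(\sigma\cdot\sigma'').\tag{2.6}$$

Products, convolutions and $\mu$-integrals of polynomials depend rationally on $\alpha$. Therefore the identities derived below from (2.2) and (2.6) for $\nu=2,3,\dots$ extend to real $\nu$ by comparison of Taylor coefficients. We refer to this step as *continuation in $\nu$*.

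## 3. Some total positivity properties of Gegenbauer expansions

In this section $\nu>1$. Let $\mathcal C$ be the class of non-zero locally uniform limits of polynomials $c\prod_k(t+\gamma_k)$ with $c>0$ and all $\gamma_k\ge1$. It contains $e^{Jt}$ for $J\ge0$ and is closed under multiplication. By Hurwitz's theorem its members are positive on $(-1,\infty)$.

**Lemma 1.** If $v,w\in\mathcal C$, then $v*w\in\mathcal C$.

**Remarks.** The proof is given in the appendix. For $\nu=2$ the lemma follows from Maló's theorem on Hadamard products. It is a statement of Lee–Yang type, and the complex domain in its proof is suggested by the one of Lieb and Sokal [10]. Related results, which are not used here, are the Lee–Yang theorem for vector spins [16] and the preservation of real zeros by the rectangular convolution [7], [17].

Call a pair $(v,\tilde v)$ of real entire functions *ordered* if

$$[v,\tilde v]_{lm}:=\hat v(l)\hat{\tilde v}(m)-\hat v(m)\hat{\tilde v}(l)\ge0\quad\text{for all } l<m.$$

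For example, $(1,t)$ is ordered.

**Lemma 2.** (a) If $(v,\tilde v)$ is ordered and $w\in\mathcal C$, then $(wv,w\tilde v)$ and $(w*v,w*\tilde v)$ are ordered.

(b) If $(v,\tilde v)$ and $(w,\tilde w)$ are ordered, then

$$\int vw\,d\mu\int\tilde v\tilde w\,d\mu\ \ge\ \int v\tilde w\,d\mu\int\tilde vw\,d\mu .$$

**Proof.** (a) By (2.3), multiplication by $t+\gamma$ acts on the coefficients as a non-negative tridiagonal matrix with rows $(c_l,\gamma,a_l)$. The only $2\times2$ minors containing a negative term are $\gamma^2-a_lc_{l+1}$, and these are non-negative for $\gamma\ge1$. By the Cauchy–Binet formula this multiplication preserves ordered pairs. Iteration and a passage to the limit give the first assertion.

Applying the same matrices to the function $1$ shows that $\hat w\ge0$. Convolution with $w$ multiplies $[v,\tilde v]_{lm}$ by $\hat w(l)\hat w(m)$, which gives the second assertion.

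(b) By the formulas of Parseval and Cauchy–Binet, the difference of the two sides is $\sum_{l<m}d_ld_m[v,\tilde v]_{lm}[w,\tilde w]_{lm}$. □

**Lemma 3.** If the graph has no $K_4$ minor, then for all $J\ge0$ and all edges $e,g$,

$$\frac{\partial^2\log Z}{\partial J_e\,\partial J_g}\ge0.\tag{3.1}$$

**Proof.** By (2.2), rotation invariance and continuation in $\nu$, the function $Z$ factorizes over the blocks of the graph. We may therefore assume that the graph is 2-connected or a single edge.

Suppose it is 2-connected. By Duffin's theorem [4], the graph without $e$ is built from single edges by series and parallel compositions, with the endpoints of $e$ as terminals. Assign the function $e^{J_gt}$ to each edge $g$, the product to a parallel composition, and the convolution to a series composition. By lemma 1 all the functions arising in this way belong to $\mathcal C$. Let $w$ be the last one, and put $w=1$ if $e$ is the only edge. Then (2.2), (2.6) and continuation in $\nu$ give

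$$Z=\int e^{J_et}\,w(t)\,\mu(dt).$$

Let $g\ne e$. By lemma 2(a) the pair $(e^{J_gt},te^{J_gt})$ is ordered. The pair $(w,\partial w/\partial J_g)$ arises from it by successive multiplications and convolutions with members of $\mathcal C$, so it is ordered too. Lemma 2(b), applied to this pair and $(e^{J_et},te^{J_et})$, is (3.1).

For $g=e$ use the pairs $(1,t)$ and $(e^{J_et}w,\,te^{J_et}w)$. □

## 4. Infinitely divisible gamma distributions with the MTP₂ property

**Theorem 1.** Let $\tilde Q$ be an M-matrix whose graph has no $K_4$ minor, and let $\Sigma$ be $\tilde Q^{-1}$ or any principal submatrix of it. Then for every real $\alpha\ge\frac12$ the $\Gamma_n(\alpha,\Sigma)$-density and its cdf are MTP₂, and (1.2) holds for every index set $I$.

**Proof.** Principal submatrices correspond to marginals, so we may take $\Sigma=\tilde Q^{-1}$. By continuity we may assume $\alpha>\frac12$. As in the case $\alpha=1$ in [15], formula (2.1) and the chain rule give, for $i\ne j$,

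$$4x_ix_j\frac{\partial^2\log f}{\partial x_i\partial x_j}=J_{ij}\frac{\partial\log Z}{\partial J_{ij}}+\sum_{e\ni i}\sum_{g\ni j}J_eJ_g\frac{\partial^2\log Z}{\partial J_e\partial J_g},$$

where the first term is absent if $ij$ is not an edge. This term is non-negative because $Z$ has non-negative coefficients, and the sum is non-negative by lemma 3. Thus $f$ is MTP₂, and so is $F$. Theorem 1 of [14] now gives (1.2). □

The passage to submatrices covers many cases in which the graph of $Q=\Sigma^{-1}$ itself is complete. Suppose that $Q=Q_0-CC'$ with an M-matrix $Q_0$ and an entrywise non-negative $(n\times m)$-matrix $C$. Then

$$\tilde Q=\begin{pmatrix}Q_0&-C\\-C'&I_m\end{pmatrix}\tag{4.1}$$

is an M-matrix, and $\Sigma$ is the upper left block of its inverse. A forest with one additional vertex, joined to it arbitrarily, has no $K_4$ minor.

**Corollary.** Let $\Gamma_n(\alpha,\Sigma)$ be infinitely divisible and $\alpha\ge\frac12$. The conclusions of theorem 1 hold in each of the following cases:

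(a) $\Sigma=D+AA'$ with a positive diagonal matrix $D$ and a real $(n\times2)$-matrix $A$;

(b) $n\le4$.

**Proof.** After sign changes $Q$ is an M-matrix.

(a) We have $Q=D^{-1}-CC'$ with $C=D^{-1}A(I_2+A'D^{-1}A)^{-1/2}$. The rows of $C$ are plane vectors with pairwise non-negative inner products. After a rotation they lie in the first quadrant. The graph of (4.1) is then contained in $K_{2,n}$, which is a star with one additional vertex.

(b) Only the case $n=4$ with all $b_{ij}=-q_{ij}>0$, $i\ne j$, needs a proof. Number the indices so that $b_{12}b_{34}\le\min(b_{13}b_{24},b_{14}b_{23})$. Define a positive vector $u$ by

$$u_1u_3=b_{13},\qquad u_1u_4=b_{14},\qquad u_3u_4=b_{34},\qquad u_1u_2=b_{12}.$$

Then $u_2u_3=b_{12}b_{34}/b_{14}\le b_{23}$ and $u_2u_4=b_{12}b_{34}/b_{13}\le b_{24}$. Hence $Q_0=Q+uu'$ is an M-matrix with at most the edges $23$ and $24$, and (4.1) applies with $C=u$. □

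For the following matrices no restriction on $\alpha$ is needed if only the cdf is considered.

**Theorem 2.** Let

$$Q=\mathrm{Diag}(\delta_i)-\begin{pmatrix}\theta_1\vec u_1\vec u_1'&\theta\,\vec u_1\vec u_2'\\ \theta\,\vec u_2\vec u_1'&\theta_2\vec u_2\vec u_2'\end{pmatrix}$$

be positive definite, where $\theta,\theta_1,\theta_2\ge0$ and the vectors $\vec u_k=(u_i)_{i\in I_k}$ are positive. Then the $\Gamma_n(\alpha,Q^{-1})$-cdf is MTP₂ for every $\alpha>0$, and it satisfies (1.2).

**Remark.** By formula (4.2) of [14], $R_\vartheta^{-1}$ has this form in the whole range of $\vartheta$ for which it is an M-matrix. This answers the question stated before theorem 3 of [14].

**Proof.** With $s_k=\sum_{i\in I_k}u_i^2/(\delta_i+t_i)$, the Lt is

$$|Q|^\alpha\prod_i(\delta_i+t_i)^{-\alpha}\,\big((1-\theta_1s_1)(1-\theta_2s_2)-\theta^2s_1s_2\big)^{-\alpha}.$$

Let $G_\alpha$ be the standard gamma cdf, and put

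$$H_i(x,y)=\sum_{j\ge0}\frac{(u_i^2y)^j}{j!}\,\frac{G_{\alpha+j}(\delta_ix)}{\delta_i^{\alpha+j}}=\frac1{\Gamma(\alpha)}\int_0^x\xi^{\alpha-1}e^{-\delta_i\xi}\,{}_0F_1(\alpha;u_i^2\xi y)\,d\xi .$$

Write $\prod_{i\in I_k}H_i(x_i,y)=\sum_jh_k(j)y^j$. This product is the cdf of the measure with Lt $e^{ys_k}\prod_{i\in I_k}(\delta_i+t_i)^{-\alpha}$. Binomial expansion and inversion therefore give

$$F=|Q|^\alpha\sum_{m\ge0}\frac{\theta^{2m}M_1(m)M_2(m)}{m!\,(\alpha)_m},\qquad M_k(m)=\sum_{j\ge m}j!\,(\alpha)_j\,h_k(j)\frac{\theta_k^{\,j-m}}{(j-m)!}.\tag{4.2}$$

All terms are non-negative.

*Two variables in different blocks.* The function $G_{\alpha+j}(x)$ is TP₂ in $(j,x)$, because the gamma density is. It is log-concave in $j$, being a tail sum of the log-concave sequence $e^{-x}x^{\alpha+j}/\Gamma(\alpha+j+1)$. For $i\in I_k$, the sequence $h_k$ is thus the convolution of a sequence which is TP₂ in $(j,x_i)$ with a log-concave sequence not involving $x_i$. Hence $h_k(j)$ is TP₂ in $(j,x_i)$, and $M_k(m)$ is TP₂ in $(m,x_i)$. By (4.2), $F$ is TP₂ in any two variables from different blocks.

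*Two variables in the same block, say $I_1$.* We use

$$\int_0^s\xi^{\alpha-1}{}_0F_1(\alpha;\xi y)\,d\xi=\frac{s^\alpha}{\alpha}\,{}_0F_1(\alpha+1;sy)\tag{4.3}$$

and Gegenbauer's product formula

$${}_0F_1(\alpha+1;ay)\,{}_0F_1(\alpha+1;by)=\int{}_0F_1\big(\alpha+1;(a+b+2t\sqrt{ab})y\big)\,\mu_{\alpha+1}(dt).$$

Since $e^{-\delta_i\xi}1_{\{\xi\le x\}}$ decreases in $\xi$, (4.3) shows that $H_i(x,\cdot)$ is a positive mixture of functions ${}_0F_1(\alpha+1;zy)$ with bounded $z\ge0$. By the product formula the same is true of $\prod_{i\in I_2}H_i$. Reading (4.3) from right to left, we obtain

$$\prod_{i\in I_2}H_i(x_i,y)=\int{}_0F_1(\alpha;zy)\,\pi_0(dz)$$

with a finite positive measure $\pi_0$ of compact support in $[0,\infty)$. Thus $M_2(m)=\int z^me^{\theta_2z}\pi_0(dz)$, and

$$F=|Q|^\alpha\sum_jh_1(j)\int\Big[\sum_{m=0}^j\binom jm\frac{(\alpha)_j}{(\alpha)_m}(\theta^2z)^m\theta_1^{\,j-m}\Big]e^{\theta_2z}\,\pi_0(dz).$$

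The bracket is the $j$-th moment of $\theta_1Y$, where $Y$ is non-central gamma with shape $\alpha$ and non-centrality $\theta^2z/\theta_1$. If $\theta_1=0$, it is the $j$-th moment of the constant $\theta^2z$. Consequently

$$F=\int\prod_{i\in I_1}H_i(x_i,y)\,\pi(dy)$$

with a positive measure $\pi$ on $[0,\infty)$ which does not depend on the variables of $I_1$. Each $H_i$ is TP₂, so $F$ is MTP₂ in these variables. □

## 5. Some densities which are not MTP₂, and a weaker inequality for all graphs

**Theorem 3.** For every $\alpha\in(0,1)\setminus\{\frac12\}$ there is an M-matrix $Q$ for which the $\Gamma_n(\alpha,Q^{-1})$-density is not MTP₂. Its graph can be chosen as

(a) a 4-cycle, if $\alpha<\frac12$;

(b) a subdivision of $K_4$, of a size depending on $\alpha$, if $\frac12<\alpha<1$.

**Remarks.** The matrix in (a) is covered by theorem 2, so its cdf is MTP₂ although its density is not.

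For $0<\alpha\le1$ we can now list the graphs for which every M-matrix supported on any subdivision yields an MTP₂ density. They are the forests if $\alpha<\frac12$, the graphs without a $K_4$ minor if $\frac12<\alpha<1$, and all graphs if $\alpha\in\{\frac12,1\}$. Sufficiency follows from [14], theorem 1, [9] and [15]. For necessity, note that a graph with a $K_4$ minor contains a subdivision of $K_4$. By (4.1), each counterexample is a marginal of a distribution on any further subdivision of its graph.

**Proof.** Put $q_{ij}=-\frac12$ on all edges and take a large diagonal, so that $J_{ij}=\sqrt{x_ix_j}$. If $f$ is MTP₂, then

$$\psi(x_2)=\frac{\partial\log Z}{\partial x_1}\Big|_{x_1=0}$$

is non-decreasing. We show that it is not.

(a) Join each of the vertices $1,2$ to each of $3,4$, and let $x_3=x_4=1$. Integration over $\sigma_1$ in (2.2) produces the factor $1+x_1(1+\sigma_3\cdot\sigma_4)/\nu+O(x_1^2)$. With $\lambda_l=\lambda_l(\sqrt{x_2})$ this gives

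$$Z=\lambda_0^2+\frac{x_1}{\nu}(\lambda_0^2+\lambda_1^2)+O(x_1^2).$$

By continuation this holds for all $\nu>0$, with $\lambda_l$ defined by (2.5). The Bessel asymptotics yield

$$\nu\psi(x_2)=1+(\lambda_1/\lambda_0)^2=2+(1-\nu)x_2^{-1/2}+O(x_2^{-1}).$$

For $\nu<1$ the limit is approached from above.

(b) Take a cycle of length $4k$ with four equally spaced vertices $3,5,4,6$, in this order. Join $1$ to $5$ and $6$, and join $2$ to $3$ and $4$. Let $x_i=J$ at all vertices of the cycle.

*Reduction to one derivative.* Let $w$ be the $k$-fold convolution of $e^{Jt}$, and put $w_0=w*w$ and $w_1=(tw)*w$. Then $w_0>0$ on $[-1,1]$ and $w_1(-1)=0$, since $(v*w)(-1)=\int v(t)w(-t)\,d\mu$. For integer $\nu$ and $t=\sigma_3\cdot\sigma_4$, symmetry gives

$$E_\sigma\,\sigma\,w(\sigma_3\cdot\sigma)w(\sigma\cdot\sigma_4)=\frac{w_1(t)}{1+t}(\sigma_3+\sigma_4).$$

Integration over $\sigma_2$ produces $W(t)={}_0F_1(\alpha;Jx_2(1+t)/2)$. Expanding in $x_1$ as in (a) and continuing in $\nu$, we get

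$$\frac{\nu}{J}\psi(x_2)=1+\frac{\int h\,Ww_0^2\,d\mu}{\int Ww_0^2\,d\mu},\qquad h=\frac{2w_1^2}{(1+t)w_0^2}.\tag{5.1}$$

The function $W$ increases, and $W(t_1)/W(t_2)\to0$ as $x_2\to\infty$ whenever $t_1<t_2$. So the quotient in (5.1) tends to $h(1)$. If $h'(1)<0$, then $h>h(1)$ on some interval $[1-\delta,1)$. With constants $c,C>0$ we then have, for large $x_2$,

$$\int(h-h(1))Ww_0^2\,d\mu\ge cW(1-\delta/2)-CW(1-\delta)>0.$$

It therefore suffices to find $k$ and $J$ with $h'(1)<0$.

*A long cycle.* Let $J=k/\tau$ with fixed $\tau>0$, and put $\rho_l=\lambda_{l+1}(J)/\lambda_l(J)$. The Bessel asymptotics give $\rho_l=1-(l+p)/J+O(J^{-2})$. Hence

$$\omega_l:=\hat w(l)/\hat w(0)=\prod_{j<l}\rho_j^k\ \longrightarrow\ e^{-\tau\kappa_l/2}\qquad(k\to\infty).$$

Moreover, $\rho_l$ is the mean of $t$ under the weight $e^{Jt}\mu_{\alpha+l}(dt)$, so it increases in $J$. The Riccati equation $\rho_l'=1-\rho_l^2-2(l+p)\rho_l/J$ then gives

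$$2(l+p)/J\le\rho_l^{-1}-\rho_l\le2(\rho_l^{-1}-1).$$

Thus $\rho_l^k\le(1+\tau l)^{-1}$, which justifies termwise limits in the following sums. By (2.3) and (2.4), up to the common factor $\hat w(0)^2$,

$$w_0(1)=\sum d_l\omega_l^2,\qquad 2p\,w_0'(1)=\sum d_l\kappa_l\omega_l^2,$$

$$w_1(1)=2\sum e_l\omega_l\omega_{l+1},\qquad 2p\,w_1'(1)=\sum e_l(\kappa_l+\kappa_{l+1})\omega_l\omega_{l+1}.$$

With $A(\tau)=\sum d_le^{-\tau\kappa_l}$ and $B(\tau)=2\sum e_le^{-\tau(\kappa_l+\kappa_{l+1})/2}$ it follows that

$$\lim_{k\to\infty}\frac{h'(1)}{h(1)}=\frac1p\,\frac{d}{d\tau}\log\frac AB-\frac12.\tag{5.2}$$

*Expansion for small $\tau$.* For $\operatorname{Re}s>0$ put $g(s)=\sum e_le^{-s(l+p)}=(2\sinh\frac s2)^{-2p}$. Then $\sum d_le^{-s(l+\alpha-1)}=2\cosh(\frac s2)\,g(s)$. Also,

$$\kappa_l=(l+\alpha-1)^2-(\alpha-1)^2,\qquad \tfrac12(\kappa_l+\kappa_{l+1})=(l+p)^2+\tfrac14-(\alpha-1)^2 .$$

On the line $\operatorname{Re}s=\sqrt\tau$ we have $\int e^{-sy+s^2/4\tau}ds=i\sqrt{4\pi\tau}\,e^{-\tau y^2}$. Therefore

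$$\frac{A}{e^{\tau/4}B}=\frac{\int\cosh(s/2)\,g(s)\,e^{s^2/4\tau}ds}{\int g(s)\,e^{s^2/4\tau}ds}.\tag{5.3}$$

Since $|g(s)|\le g(\sqrt\tau)$ on this line, the part $|s|>1$ is exponentially small. For $|s|\le1$,

$$g(s)=s^{-2p}\big(1-ps^2/12+\text{const}\cdot s^4+O(s^6)\big).$$

The integral $\int s^{-2p}e^{s^2/4\tau}ds$ is a non-zero multiple of $\tau^{1/2-p}$, as one sees from $\Gamma(2p)s^{-2p}=\int_0^\infty y^{2p-1}e^{-sy}dy$. Integration by parts gives the normalized second and fourth moments of this weight:

$$m_2=2\tau(\nu-2),\qquad m_4=4\tau^2(\nu-2)(\nu-4).$$

Hence (5.3) equals $1+\frac{m_2}8+\frac{m_4}{384}-\frac{p}{96}(m_4-m_2^2)+O(\tau^3)$, and

$$\log\frac AB=\frac{p\tau}2+\frac{p(\nu-2)}{24}\,\tau^2+O(\tau^3).$$

For $1<\nu<2$ the quadratic term is negative. By the mean value theorem, (5.2) is negative for some $\tau>0$. For this $\tau$ and large $k$ we have $h'(1)<0$. □

These results also bear on the question in [15, Section 4(b)]. It asks whether the $\alpha$-permanents $\operatorname{per}_\alpha(\Sigma_S)=E\prod_{i\in S}X_i$ are log-supermodular in $S$ when $\Sigma^{-1}$ is an M-matrix. Under the assumptions of theorem 1 the answer is yes, by [15, Lemma 2.3].

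For general M-matrices and $\alpha\in(0,1)\setminus\{\frac12\}$ the answer is no. Indeed, repeating rows and columns of $\Sigma$ and adding $\varepsilon I$ again gives the inverse of an M-matrix: attach pendant vertices and take a principal submatrix. With $\varepsilon\to0$, a positive answer would make all mixed moments MTP₂ in their exponents. Applied to $Q+\lambda I_n$, it would make

$$k\mapsto\int f(y)\prod_i\frac{\lambda^{k_i+1}y_i^{k_i}e^{-\lambda y_i}}{k_i!}\,dy$$

MTP₂. For $k_i=\lfloor\lambda x_i\rfloor$ and $\lambda\to\infty$ this tends to $f(x)$, contradicting theorem 3.

Finally, a weaker property of the cdf holds on every graph.

**Theorem 4.** Every infinitely divisible $\Gamma_n(\alpha,\Sigma)$-cdf, $\alpha>0$, satisfies

$$F(x)F(y)\le F(x\wedge y)\,F(x+y).\tag{5.4}$$

Consequently, for $0<x_i\le b_i$,

$$\frac{F(x)}{F_I(x)F_{\bar I}(x)}\ge\frac{F(b)}{F_I(x+b)F_{\bar I}(x+b)}.$$

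**Remark.** For integer $\nu$ and arbitrary $\Sigma$, the inequality of Milman, Nakamura and Tsuji [11] gives (5.4) with the larger values $(\sqrt{x_i}+\sqrt{y_i})^2$ in place of $x_i+y_i$.

**Proof.** An infinitely divisible law on $[0,\infty)^n$ is a weak limit of compound Poisson laws on $[0,\infty)^n$. It is therefore a weak limit of laws of finite sums $v_S=\sum_{k\in S}v_k$, with fixed vectors $v_k\ge0$ and a random set $S$ whose elements are chosen independently.

If $v_S\le x$ and $v_{S'}\le y$, then $v_{S\cap S'}\le x\wedge y$ and $v_{S\cup S'}\le x+y$. The four functions theorem [2], in the form $P(\mathcal A)P(\mathcal B)\le P(\mathcal A\wedge\mathcal B)P(\mathcal A\vee\mathcal B)$ for product measures, gives (5.4) for these sums. The inequality passes to the continuous limit $F$.

For the consequence, multiply the two special cases

$$F(b_I,x_{\bar I})F_I(x)\le F(x)F_I(x+b),\qquad F(b)F_{\bar I}(x)\le F(b_I,x_{\bar I})F_{\bar I}(x+b).\qquad\square$$

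## Appendix

### Proof of lemma 1

Let $\nu>1$. Define a linear functional on the polynomials in $z_1,z_2$ by $\Lambda(z_1^jz_2^k)=\delta_{jk}\,k!/(\alpha)_k$. For integer $\nu\ge2$ this is the expectation over a uniform unit vector $\sigma$, with $z_{1,2}=\sigma^{(1)}\pm i\sigma^{(2)}$. For polynomials $v,w$ we therefore have

$$(v*w)\Big(\frac{u^2+u^{-2}}2\Big)=\Lambda\Big[v\Big(\frac{uz_1+z_2/u}2\Big)\,w\Big(\frac{z_1/u+uz_2}2\Big)\Big].\tag{A1}$$

This follows from (2.6) for $|u|=1$, and extends to all $u\neq0$ and, by continuation, to all $\nu>1$. We shall prove that

$$\Lambda\prod_{k=1}^m\Big(\gamma_k+\frac{u_kz_1+z_2/u_k}{2}\Big)\ne0\qquad\text{if all }\gamma_k\ge1,\ \operatorname{Re}u_k>0.\tag{A2}$$

The argument on the left of (A1) covers $\mathbb C\setminus(-\infty,-1]$ as $u$ ranges over the right half-plane. So for polynomials $v,w\in\mathcal C$, (A2) places all zeros of $v*w$ in $(-\infty,-1]$. Since $(v*w)(1)=\int vw\,d\mu>0$ for all $v,w\in\mathcal C$, the lemma then follows from the continuity of $*$.

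**1. Coordinates.** Let $V$ be the complex space of polynomials $\varphi(z_1,z_2)$ of degree at most $m$, where $m\ge1$. By

$$\Phi(r,s)=(r+s)^m\,\varphi\Big(\frac2{r+s},\frac{2rs}{r+s}\Big)$$

we identify $V$ with the symmetric polynomials of degree at most $m$ in each of $r,s$. At $r=\infty$ we use the coordinate $1/r$ and the polynomial $r^{-m}\Phi$, and likewise for $s$.

Let $H$ be the open right half-plane and $\bar H$ its closure in the Riemann sphere. Let $U\subset V$ be the open set of all $\Phi$ without zeros in $\bar H^2$.

The product in (A2) belongs to $U$. Indeed, its factors correspond to $\gamma(r+s)+u+rs/u$, which vanishes only for

$$-s=\frac u\gamma+\frac{\gamma-1/\gamma}{\gamma/r+1/u}.$$

For $r\in\bar H$ the right side is finite and has positive real part.

**2. A semigroup.** With $\mathcal D=z_1\partial_{z_1}+z_2\partial_{z_2}$ let

$$L=4\partial_{z_1}\partial_{z_2}-\mathcal D^2-(\nu-2)\mathcal D .$$

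For integer $\nu$ this is the spherical Laplacian. One checks on monomials that $\Lambda L=0$. The operator $L$ is triangular with respect to the degree $d$, with eigenvalues $-d(d+\nu-2)$, which are negative for $d\ge1$. Hence

$$e^{\tau L}\varphi\to\Lambda\varphi\qquad(\tau\to\infty).\tag{A3}$$

Regarding $\varphi$ as a function of $r,s$, the chain rule gives

$$L\varphi=-(r+s)^2\varphi_{rs}+(\nu-3)(r+s)\frac{r\varphi_r-s\varphi_s}{r-s}.\tag{A4}$$

On the diagonal $r=s$ this becomes

$$L\varphi=-4r^2\Big[\varphi_{rr}+\frac{\nu-1}2(\varphi_{rs}-\varphi_{rr})\Big]+2(\nu-3)\,r\varphi_r.\tag{A5}$$

We write $L\Phi=(r+s)^mL\varphi$. For fixed $\varepsilon>0$ put $L_\varepsilon\Phi=L\Phi+\varepsilon(\Phi_r+\Phi_s)$, which is again an operator on $V$. Steps 3 and 4 show that almost every trajectory of $e^{\tau L_\varepsilon}$ starting in $U$ stays in $U$.

**3. An exceptional set.** Let $\mathcal N$ consist of those $\Phi$ which have a zero on the torus $(\partial H)^2$ such that either

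(i) $\Phi_r=0$ there, or

(ii) $\Phi_r\neq0$, the ratio $\Phi_s/\Phi_r$ is real, and the zero lies on one of the circles $r=\infty$, $s=\infty$, $r=-s$.

At every point the linear functionals $\Phi,\Phi_r$ on $V$ are independent. Off the diagonal, so are $\Phi,\Phi_r,\Phi_s$. To see this, test them on $1,\ r+s,\ rs$, after a simultaneous Möbius transformation if a coordinate is infinite.

Thus (i) imposes four real conditions at a point with two real parameters. Off the diagonal, (ii) imposes three conditions at a point with one parameter. The three circles meet the diagonal in only two points, and at each of these $\Phi=0$ imposes two conditions.

So the semialgebraic set $\mathcal N$ has real codimension at least 2. The initial values whose trajectories meet $\mathcal N$ form a smooth image of $\mathbb R\times\mathcal N$, and hence a null set.

**4. Trajectories avoiding $\mathcal N$ do not leave $U$.** Suppose that such a trajectory first leaves $U$ at time $\tau_0>0$, at the polynomial $\Phi$. Then $\Phi\not\equiv0$, and by Hurwitz's theorem $\Phi$ has no zero in $H^2$.

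It has a zero $(r_0,s_0)\in\bar H^2$, which we may take on the torus. For if, say, $r_0\in H$, then $\Phi(\cdot,s_0)\equiv0$, again by Hurwitz's theorem.

At this zero $\Phi_r\ne0$, since (i) is excluded. Furthermore $\beta=\Phi_s/\Phi_r\in[0,\infty)$, since otherwise the zero curve would enter $H^2$. As (ii) is excluded, $r_0$ and $s_0$ are finite imaginary numbers with $-(r_0+s_0)^2>0$.

We claim that at $(r_0,s_0)$

$$\operatorname{Re}\,(L\Phi/\Phi_r)\ge0.\tag{A6}$$

By the theorems of Gauss–Lucas and Hurwitz, $\Phi_r$ has no zero in $H^2$. Partial fractions show that its logarithmic derivatives have non-negative real parts there. By continuity,

$$\operatorname{Re}(\Phi_{rr}/\Phi_r)\ge0,\qquad\operatorname{Re}(\Phi_{rs}/\Phi_r)\ge0\qquad\text{at }(r_0,s_0).\tag{A7}$$

Since $\Phi$ vanishes at this point and $r_0+s_0$ is imaginary, replacing $\Phi$ by $\varphi$ changes neither $\beta$ nor the real parts in (A6) and (A7).

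If $r_0\ne s_0$, the last term of (A4), divided by $\varphi_r$, is imaginary. So (A6) follows from (A7).

If $r_0=s_0$, the equation $\Phi(y+\delta,y-\delta)=0$ has, by symmetry, the local solution

$$y=r_0+\delta^2\,\frac{\Phi_{rs}-\Phi_{rr}}{2\Phi_r}+O(\delta^4).$$

For imaginary $\delta$ we must have $\operatorname{Re}y\le0$. Hence $\operatorname{Re}\big((\Phi_{rs}-\Phi_{rr})/\Phi_r\big)\ge0$. Together with (A5), (A7) and $\nu>1$, this proves (A6).

Now keep $s=s_0$ fixed and follow the simple zero $r(\tau)$ along the trajectory. We have

$$\operatorname{Re}r'(\tau_0)=-\operatorname{Re}(L\Phi/\Phi_r)-\varepsilon(1+\beta)<0 .$$

Hence $r(\tau)\in H$ shortly before $\tau_0$. This contradicts the choice of $\tau_0$.

**5. Conclusion.** By continuity, the closure $\bar U$ is invariant under $e^{\tau L_\varepsilon}$ for $\tau\ge0$. Letting $\varepsilon\to0$ shows that it is invariant under $e^{\tau L}$. By Hurwitz's theorem, no non-zero element of $\bar U$ vanishes at $r=s=1$, that is, at $z_1=z_2=1$.

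Let $\varphi\in U$, and choose $\eta>0$ such that $\varphi+c\in U$ for all complex $c$ with $|c|<\eta$. Then $(e^{\tau L}\varphi)(1,1)+c\neq0$ for all these $c$ and all $\tau\ge0$. Thus $|(e^{\tau L}\varphi)(1,1)|\ge\eta$, and (A3) gives $|\Lambda\varphi|\ge\eta$. This proves (A2). □
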